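\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\sa}{\mathsf{sa}}
\newcommand{\osa}{{\omega\cdot\sa}}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fl}{\mathfrak l}
\newcommand{\sg}{\mathfrak{sg}}
\newcommand{\cg}{\mathfrak{cg}}
\newcommand{\cL}{\mathcal L}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\supp}{\operatorname{supp}}

\title[Iterated selfadhesion is undecidable]{Iterated selfadhesion of conditional independence structures is undecidable}
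\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Selfadhesion strengthens a property of conditional independence structures by requiring that each structure can be glued to a copy of itself. When it is iterated, every round is computable, and on a fixed ground set the rounds eventually stop removing anything. We show that no algorithm can tell when this has happened: the limit is undecidable for semigraphoids, structural semigraphoids, compositional graphoids, gaussoids and structural gaussoids. In particular, none of these iterations stabilizes on all ground sets at once. We also show that the first selfadhesion of semigraphoids has no finite axiomatization.
\end{abstract}

\maketitle

\section{Introduction}

In information theory, a \emph{copy} of a random vector is a second sample which agrees with the first in some chosen coordinates and is conditionally independent of it given those. Copies led to the first non-Shannon inequality \cite{ZY}, and Matúš \cite{Adhesive} extracted from them the notion of a selfadhesive polymatroid. Boege \cite{Boege} carried this notion over to conditional independence (CI) structures and made it into an operator. If $\fp$ is a necessary condition for realizability, then its \emph{selfadhesion} $\fp^\sa$ is another one, at least as strong and computable from $\fp$. This has produced new inference rules for Gaussian \cite{Boege} and for discrete \cite{BBS} random variables. The operator can be applied to its own output. On each ground set the resulting chain is eventually constant, and its limit records everything the method can prove about that many variables.

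This article asks whether the limit can be computed. Agreement of two consecutive rounds is no certificate, because a round on $n$ variables consults the previous one on up to $2n$ variables. Our main result, Theorem~\ref{thm:main}, shows that the limit is undecidable for every starting property between the linear CI structures and the semigraphoids. It is also undecidable for gaussoids, with or without the structurality test of \cite{Boege}, even though the Gaussian structures which they approximate form a decidable class. Orientable gaussoids are not covered.

Undecidability of CI implication was known for several concrete kinds of models, as discussed in Remark~\ref{rem:known}. The theorem shows that the semigraphoid axioms and the existence of copies already cause it. As a consequence, the stabilization question in \cite[Section~4]{Boege} has a negative answer for semigraphoids and for the other properties above. Theorem~\ref{thm:minors} answers the question in the same section about a finite axiomatization of selfadhesive semigraphoids, also negatively.

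\section{Preliminaries}

\paragraph{\textbf{Properties of CI structures.}}
As in \cite{Boege}, juxtaposition of sets denotes union and elements are treated as singletons. A \emph{CI structure} on a finite set $N$ is a set of elementary statements $i \ci j \mid K$, symmetric in $i \ne j$, with $K \subseteq N \setminus ij$. For disjoint $I,J,K$, the statement $I \ci J \mid K$ abbreviates all $i \ci j \mid L$ with $i \in I$, $j \in J$ and $K \subseteq L \subseteq IJK \setminus ij$. If $I$ or $J$ meets $K$, the overlap is discarded from $I$ or $J$.

A \emph{property} $\fp$ assigns to each $N$ a set $\fp(N)$ of CI structures, invariantly under relabeling. Properties are ordered by inclusion, and $\wedge$ denotes their intersection. A property is \emph{decidable} if an algorithm tests $\cL \in \fp(N)$, given $N$ and $\cL$. In that case a finite search also decides whether a given implication between statements over $N$ holds throughout $\fp(N)$. We need the following properties; see \cite{Studeny,LM}.
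\begin{itemize}
\item \emph{Semigraphoids} $\sg$ satisfy
\[
 I \ci JL \mid K \iff (I \ci J \mid K) \wedge (I \ci L \mid JK).
\]
The direction ``$\Leftarrow$'' is \emph{contraction}. We use ``$\Rightarrow$'' without comment.
\item \emph{Compositional graphoids} $\cg$ are the semigraphoids satisfying
\[
 (I \ci J \mid K) \wedge (I \ci L \mid K) \iff (I \ci J \mid LK) \wedge (I \ci L \mid JK).
\]
Here ``$\Rightarrow$'' is \emph{composition} and ``$\Leftarrow$'' is \emph{intersection}.
\item \emph{Gaussoids} $\fg$ are the compositional graphoids with \emph{weak transitivity}: $i \ci j \mid K$ and $i \ci j \mid kK$ imply $i \ci k \mid K$ or $j \ci k \mid K$.
\item \emph{Structural semigraphoids} $\sg_*$ are the sets of all $i \ci j \mid K$ with $m(iK)+m(jK) = m(ijK)+m(K)$, for a submodular function $m$.
\item \emph{Linear structures} $\fl$ are the CI structures of families of linear maps applied to a uniformly random vector in a finite vector space over~$\mathbb F_2$.
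\end{itemize}
It suffices to check the displayed axioms for singletons $I,J,L$. The first four properties are decidable, $\sg_*$ by linear programming, and $\fl \le \sg_* \le \sg$.

\medskip
\paragraph{\textbf{Iterated selfadhesion.}}
For $L \subseteq N$, an \emph{$L$-copy} of $N$ is a set $M$ with $N \cap M = L$ together with a bijection $\pi\colon N \to M$ fixing $L$ pointwise. A structure $\cL$ belongs to $\fp^\sa(N)$ if for every $L$ it has a \emph{witness} in $\fp(NM)$. This is a structure which restricts to $\cL$ on $N$ and to $\pi(\cL)$ on $M$, and which contains $N \ci M \mid L$. The operator is monotone and satisfies $\fp^\sa \le \fp$ \cite{Boege}. Write $\fp^{k\cdot\sa}$ for its $k$-th iterate and $\fp^\osa = \bigwedge_k \fp^{k\cdot\sa}$. A property is \emph{selfadhesive} if $\fp^\sa = \fp$.

For example, $\fl$ is selfadhesive: a witness is given by a uniformly random pair of vectors on which the maps indexed by $L$ agree. If $\fp$ is decidable, then searching through all candidate witnesses decides $\fp^{k\cdot\sa}$, uniformly in~$k$.

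\begin{lemma}\label{lem:limit}
The limit $\fp^\osa$ is the largest selfadhesive property below $\fp$.
\end{lemma}

\begin{proof}
Let $\cL \in \fp^\osa(N)$ and let $M$ be an $L$-copy of $N$. By finiteness, $\fp^{k\cdot\sa}(NM) = \fp^\osa(NM)$ for some $k$. Since $\cL \in \fp^{(k+1)\cdot\sa}(N)$, this set contains a witness. Maximality follows from monotonicity.
\end{proof}

\paragraph{\textbf{Markov properties.}}
Let $D$ be a directed acyclic graph on $N$. A semigraphoid is \emph{Markov} to $D$ if, in some topological order, every element $i$ is independent of its predecessors given its parents $\pa(i)$. A set is \emph{ancestral} if it contains the parents of its elements. Two elements of an ancestral set $A$ are \emph{neighbors in $A$} if one is a parent of the other or if they have a common child in $A$. The following is the global Markov property of \cite{VP,LDLL}. It implies that the choice of order is irrelevant.

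\begin{theorem*}[Separation]
Let a semigraphoid be Markov to $D$, and let $X,K$ be disjoint subsets of an ancestral set $A$. If all neighbors in $A$ of elements of $X$ lie in $XK$, then $X \ci A \setminus XK \mid K$.
\end{theorem*}

We always take for $A$ the smallest ancestral set containing the elements under discussion.

\medskip
\paragraph{\textbf{Word problems.}}
An \emph{instance} consists of a finite presentation of a monoid $G$ and two words $a,b$. We use two sources of undecidability.

\begin{theorem*}[Gurevich \cite{Gurevich}, see also \cite{GL}]
No decidable set of instances contains all those with $a=b$ in $G$ and none of those with $a \neq b$ in some finite quotient of $G$.
\end{theorem*}

\begin{theorem*}[Bludov--Glass \cite{BG}]
There is a finitely presented group with a two-sided invariant total order whose word problem is undecidable.
\end{theorem*}

By introducing new letters for prefixes of words, an instance is brought effectively into the following form. The words $a,b$ are distinct letters of the alphabet $S$, there is a letter $1 \in S$ standing for the identity, and the relations have the form $st = s't'$ with $s,t,s',t' \in S$. We include among them all $st=st$ and $s1=1s$, as well as the reverse of every relation. If $a=b$ in $G$, then for some $n \ge 2$ the word $a1^{n-1}$ can be rewritten into $b1^{n-1}$ by applying relations to pairs of adjacent letters. To see this, pad the words of a derivation with ones to a common length.

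\section{The limit of selfadhesion}

The main theorem applies to two intervals in the lattice of properties.

\begin{theorem}\label{thm:main}
A property $\fq$ is undecidable if
\begin{enumerate}
\item[(a)] $\fl \le \fq \le \sg^\osa$, or
\item[(b)] $(\fg \wedge \sg_*)^\osa \le \fq \le \cg^\osa$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:chain}
Let $\fp$ be decidable with $\fl \le \fp \le \sg$ or $\fg \wedge \sg_* \le \fp \le \cg$. Then $\fp^\osa$ is undecidable and the chain $\fp > \fp^\sa > \fp^{2\cdot\sa} > \cdots$ is strictly decreasing. The least $k$ with $\fp^{k\cdot\sa}(N) = \fp^\osa(N)$ is not bounded by any computable function of $|N|$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:limit} and monotonicity, the theorem applies to $\fp^\osa$. If two consecutive terms were equal, they would equal the limit, which would then be decidable. A computable bound on $k$ would also decide it.
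\end{proof}

Thus every decidable class of semigraphoids which contains all discrete CI structures is strictly improved by one selfadhesion. In~(b), the lower bound cannot be replaced by the property $\fg^+$ of being regular Gaussian, which is selfadhesive \cite{Boege} and decidable by real quantifier elimination.

\begin{remark}\label{rem:known}
Discrete distributions, almost entropic polymatroids and database relations with their embedded multivalued dependencies all define selfadhesive properties between $\fl$ and $\sg$. The undecidability of their implication problems is due to Li \cite{Li} and Kühne and Yashfe \cite{KY}, to Yashfe \cite{Yashfe}, and to Herrmann \cite{Herrmann}, respectively. Part~(a) recovers all three. For unconditional information inequalities see the recent preprint \cite{Bag}. Undecidability does not pass from a class to a larger one, so these results do not imply Theorem~\ref{thm:main}.

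The closest argument is Yashfe's. Besides the copy lemma, it uses rank functions and the possibility of adjoining a common point to three pairwise coplanar lines. Neither is available in an abstract semigraphoid. The links in Section~\ref{sec:links} are adapted from the partial Dowling geometries of \cite{KY,Yashfe}, and the construction of new points is replaced by a blow-up.
\end{remark}

\subsection{Blow-ups}

Let $D$ be a directed acyclic graph on $N$. Its parentless elements are called \emph{colors}, and they form a set $C$. The \emph{support} $\supp i$ is the set of colors among $i$ and its ancestors. Write $[k] = \{1,\dots,k\}$. For positive integers $m = (m_c)_{c \in C}$, the \emph{blow-up} $D[m]$ has the elements
\[
 (i,\alpha), \qquad i \in N, \quad \alpha \in \textstyle\prod_{c \in \supp i} [m_c],
\]
and the parents of $(i,\alpha)$ are the $(j,\alpha|_{\supp j})$ with $j \in \pa(i)$. Its parentless elements are called \emph{points}; there are $m_c$ points of color $c$. Choosing one point of each color gives an embedding of $D$ into $D[m]$, whose image is a \emph{sheet}.

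Repeated doubling of one color at a time is familiar from entropy proofs in extremal combinatorics; cf.~\cite{Szegedy}. It needs only the semigraphoid axioms.

\begin{lemma}\label{lem:blowup}
Let $\fq \le \sg$ be selfadhesive and let $\cL \in \fq(N)$ be Markov to~$D$. If all $m_c$ are powers of two, then some structure in $\fq$ is Markov to $D[m]$ and restricts to $\cL$ on every sheet.
\end{lemma}

\begin{proof}
The claim holds when all $m_c = 1$. Suppose it holds for $m$, and fix a color $c$. Let $N_0$ be the ground set of $D[m]$ and let $L$ be the ancestral set of those $(i,\alpha)$ with $c \notin \supp i$. Adding $m_c$ to the $c$-th coordinate of $\alpha$ maps $N_0$ onto an $L$-copy $M_0$. The union $N_0M_0$ is the ground set of the blow-up in which $m_c$ is doubled. Take a witness in $\fq(N_0M_0)$ for the structure on $N_0$. Every sheet is a sheet in $N_0$ or the copy of one, so the restrictions to sheets are correct.

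Choose a topological order listing $L$, then $N_0 \setminus L$, then $M_0 \setminus L$. The Markov condition at elements of $N_0$ is inherited. Let $i \in M_0 \setminus L$, and let $P \supseteq L$ be its set of predecessors in $M_0$. Then $i \ci P \mid \pa(i)$ is inherited by the copy, and $N_0 \ci M_0 \mid L$ gives $i \ci N_0 \setminus L \mid P$. Contraction yields the Markov condition at $i$.
\end{proof}

\subsection{Rewriting in a blow-up}\label{sec:links}

Fix an instance. From now on $C = \mathbb Z_3 \times \mathbb Z_2$, and the first coordinate of the color of a point is its \emph{level}. The following definitions apply to the points of any blow-up, and in particular to the six colors themselves.

A \emph{link} is a triple $(u,s,v)$, where $s \in S$ and $u,v$ are points such that the level of $v$ is one more than that of $u$. A \emph{square} consists of four links
\begin{equation}\label{eq:square}
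 (u,s,v),\quad (v,t,w),\quad (u,s',v'),\quad (v',t',w),
\end{equation}
where $st=s't'$ is a relation and $v,v'$ have different colors. Its four points have distinct colors, so they lie in a common sheet. A \emph{rule} is a pair $(P,e)$ in which $P$ consists of three links of a square \eqref{eq:square}, $e$ is the fourth, and
\[
 e = (v',t',w), \qquad\text{or}\qquad e = (u,s',v') \text{ and } t' = 1.
\]
A \emph{spider} is a finite family of paths of links, its \emph{legs}, which start at a common \emph{root} and whose points are otherwise all distinct. The set of \emph{derivable} links is the smallest set which contains the links of the spider and contains $e$ whenever it contains $P$ for a rule $(P,e)$.

\begin{lemma}\label{lem:spider}
Suppose $a=b$ in $G$. Every sufficiently large blow-up contains a spider with a root $r$ of color $(0,0)$, and a point $v$ of color $(1,0)$, such that $(r,a,v)$ and $(r,b,v)$ are derivable.
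\end{lemma}

\begin{proof}
Let $W_0 = a1^{n-1}, W_1, \dots, W_k = b1^{n-1}$ be a rewriting sequence. Using a trivial relation once more if necessary, assume that $k$ is odd. The $j$-th leg has points $r = u^j_0, u^j_1, \dots, u^j_n$ and its links spell $W_j$. For $i \ge 1$, the color of $u^j_i$ is $(i \bmod 3,\, j \bmod 2)$.

Let $\Pi_j$ be the $j$-th leg with its last point replaced by $u^0_n$. We show by induction that all links of $\Pi_j$ are derivable. This is clear for $j=0$. Suppose $W_{j+1}$ arises from $W_j$ by a relation at positions $p,p+1$. Starting from $\Pi_j$, replace the point $u^j_i$ by $u^{j+1}_i$ for $i=1,\dots,n-1$ in turn. Apply the relation to the two affected labels when $i=p$, and keep the labels otherwise. At each replacement, the two old links and the two new links form a square. The first new link lies on leg $j+1$, so the second is derivable. The process ends with $\Pi_{j+1}$.

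Let $s_i$ be the $i$-th letter of $W_k$. We show by descending induction that $(u^k_{i-1},s_i,u^0_i)$ is derivable. For $i=n$ it lies on $\Pi_k$. For $1 \le i<n$ we have $s_{i+1}=1$, and since $k$ is odd, the links
\[
 (u^k_{i-1},s_i,u^k_i),\quad (u^k_i,1,u^0_{i+1}),\quad (u^k_{i-1},s_i,u^0_i),\quad (u^0_i,1,u^0_{i+1})
\]
form a square. The first and the last lie on the spider and the second is derivable, so the third is derivable. For $i=1$ we obtain $(r,b,u^0_1)$, while $(r,a,u^0_1)$ lies on the spider.
\end{proof}

\subsection{Semigraphoids}

Let $D$ be the graph whose elements are the six colors and all links between them, where $(u,s,v)$ has parents $u$ and $v$. The elements of a blow-up of $D$ are then its points and all links between them. Put $r_0=(0,0)$ and $v_0=(1,0)$, and let $e_a = (r_0,a,v_0)$ and $e_b = (r_0,b,v_0)$. Let $\varphi$ be the implication whose antecedents are the Markov conditions for $D$ and
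\begin{align}
 e &\ci u && \text{for each link } e=(u,s,v), \tag{A1}\\
 e &\ci \pa(e) \mid P && \text{for each rule } (P,e), \tag{A2}
\end{align}
and whose consequent is $e_ae_b \ci r_0$. It is computable from the instance.

\begin{proposition}\label{prop:sg}
If $a=b$ in $G$, then $\varphi$ holds in $\sg^\osa$. If $a \ne b$ in a finite quotient of $G$, then $\varphi$ fails in $\fl$.
\end{proposition}

\begin{proof}
Suppose $a=b$ and let $\cL \in \sg^\osa$ satisfy the antecedents. By Lemmas~\ref{lem:limit} and~\ref{lem:blowup}, extend $\cL$ to a blow-up containing the spider of Lemma~\ref{lem:spider}. Every instance of (A1) and (A2) lies in a sheet and therefore holds in the extension. Starting from $E=\emptyset$, we add links to $E$ one at a time while maintaining $E \ci r$. By contraction, it suffices to show $e \ci r \mid E$ for each new link $e$.

First add the links of the spider, going outward along each leg. When $e=(u,s,v)$ is added, the point $v$ is neither $r$ nor a parent of a link in $E$. Separation with $X = ev$ gives $e \ci rE \mid u$. Contraction with (A1) gives $e \ci urE$, hence $e \ci r \mid E$.

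Next let $(P,e)$ be a rule with $P \subseteq E$ and $e \notin E$. Separation with $X=e$ gives $e \ci rE \mid \pa(e)P$. Contraction with (A2) gives $e \ci rE \mid P$, hence $e \ci r \mid E$. Eventually $E$ contains $(r,a,v)$ and $(r,b,v)$. Restricting $E \ci r$ to a sheet through $r$ and $v$ proves the consequent for $\cL$.

Now let $a \ne b$ in a finite quotient $H$. Choose $\xi_c$, for $c \in C$, independently and uniformly from the monoid algebra $\mathbb F_2[H]$, and put $\xi_{(u,s,v)} = \xi_v - \xi_u s$. The Markov conditions and (A1) are clear. In a square,
\[
 \xi_{(u,s,v)}\,t + \xi_{(v,t,w)} = \xi_w - \xi_u st = \xi_{(u,s',v')}\,t' + \xi_{(v',t',w)}.
\]
So for each rule $(P,e)$ the variable $\xi_e$ is a function of $\xi_P$, which gives (A2). However, $\xi_{e_a} - \xi_{e_b} = \xi_{r_0}(b-a)$ is a non-constant function of $\xi_{r_0}$. Hence the consequent fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
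If $\fq$ were decidable, the set of instances for which $\varphi$ holds in $\fq$ would be decidable. By Proposition~\ref{prop:sg}, this contradicts Gurevich's theorem.
\end{proof}

\subsection{Gaussoids}

The preceding model relies on functional dependences and violates the intersection axiom. For part~(b) we need a different supply of models and a different implication. The models are a non-commutative variant of the algebraic Gaussians of \cite{Gaussant}.

Let $G$ be the group of Bludov and Glass. Its von Neumann algebra $\mathcal N(G)$ acts on $\ell^2(G)$, has a faithful trace $\tau$, and is contained in the $*$-algebra $\mathcal U(G)$ of affiliated operators; see \cite{Lueck}. The involution satisfies $g^* = g^{-1}$ for $g \in G$. A two-sided orderable group is locally indicable \cite{CR}, so the next result applies.

\begin{theorem*}[Jaikin-Zapirain--López-Álvarez {\cite[Theorems 1.1 and 6.1]{JL}}]
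If $G$ is countable and locally indicable, then the $*$-regular closure of $\mathbb C[G]$ in $\mathcal U(G)$ is a division ring.
\end{theorem*}

Let $R$ be the intersection of this division ring with $\mathcal N(G)$. It is a $*$-ring which contains $\mathbb C[G]$ and has no zero divisors. If an element of $R$ is invertible in $\mathcal N(G)$, its inverse lies in $R$.

Call a self-adjoint $\Sigma \in R^{N \times N}$ \emph{positive definite} if it is at least $\varepsilon$ times the identity on $\ell^2(G)^N$, for some $\varepsilon>0$. Principal submatrices and Schur complements inherit this bound. Eliminating one index at a time shows that each $\Sigma_K^{-1}$ has entries in $R$. Put
\[
 \sigma_{ij|K} = \Sigma_{i,j} - \Sigma_{i,K}\Sigma_K^{-1}\Sigma_{K,j} \in R,
\]
and let $[\![\Sigma]\!]$ consist of all $i \ci j \mid K$ with $\sigma_{ij|K}=0$. This condition is symmetric because $\sigma_{ji|K} = \sigma_{ij|K}^*$.

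\begin{lemma}\label{lem:models}
If $\Sigma$ is positive definite over $R$, then $[\![\Sigma]\!] \in (\fg \wedge \sg_*)^\osa$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to show that these structures are structural gaussoids and form a selfadhesive property. The quotient formula for Schur complements reads
\begin{equation}\label{eq:schur}
 \sigma_{ij|kK} = \sigma_{ij|K} - \sigma_{ik|K}\,\sigma_{kk|K}^{-1}\,\sigma_{kj|K}.
\end{equation}
It immediately gives the semigraphoid axiom and composition. It gives weak transitivity because $R$ has no zero divisors. If $\sigma_{ij|kK} = \sigma_{ik|jK} = 0$, then the row $(\sigma_{ij|K},\sigma_{ik|K})$ is a left multiple of each of the two rows of the invertible matrix $(\sigma_{pq|K})_{p,q \in jk}$. It therefore vanishes, which proves intersection.

Let $m(K)$ be the logarithm of the Fuglede--Kadison determinant of $\Sigma_K$. On invertible matrices this determinant is multiplicative and obeys the block triangular formula \cite[Section~3.2]{Lueck}. Hence $m(iK) - m(K) = \tau(\log \sigma_{ii|K})$. Put $B = \sigma_{ii|jK}$ and $Z = \sigma_{ij|K}\sigma_{jj|K}^{-1}\sigma_{ij|K}^* \ge 0$, so that $\sigma_{ii|K} = B+Z$. Then
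\[
 m(iK)+m(jK)-m(ijK)-m(K) = \int_0^1 \tau\bigl((B+\theta Z)^{-1}Z\bigr)\,d\theta \ \ge\ 0.
\]
As $\tau$ is faithful, equality holds exactly when $Z=0$, that is, when $\sigma_{ij|K}=0$. So $[\![\Sigma]\!]$ is structural.

For selfadhesivity we use the matrix from the main theorem of \cite{Boege}. Let $X = \Sigma_L$, $A = \Sigma_{L,N\setminus L}$ and $Y = \Sigma_{N \setminus L}$, and set
\[
 \Phi = \begin{pmatrix} X & A & A \\ A^* & Y & A^*X^{-1}A \\ A^* & A^*X^{-1}A & Y \end{pmatrix}.
\]
Its entries lie in $R$. The Schur complement of $X$ in $\Phi$ is block diagonal, with both blocks equal to $Y - A^*X^{-1}A$. Thus $\Phi$ is positive definite, and by composition $[\![\Phi]\!]$ is a witness at $L$.
\end{proof}

We now adapt the implication. A link will be a noisy measurement of a linear form. Conditioning on further measurements along the spider will make the forms on its links independent of the root. Each deduction is assisted by an auxiliary variable which cancels the noise of its premises.

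Extend $D$ to a graph $D'$ as follows. Add an element $d$ with parent $r_0$, an \emph{observation} $o_c$ with parent $c$ for each color $c$, and an observation $o_e$ with parents $u,v$ for each link $e=(u,s,v)$. A \emph{step} $\rho=(P,e)$ is one of the following:
\begin{enumerate}
\item[(i)] a rule;
\item[(ii)] a pair $(\{f\},e)$ of consecutive links $e=(u,s,v)$ and $f=(v,t,w)$;
\item[(iii)] the pair $(\{e_a,e_b\},d)$.
\end{enumerate}
Let $U_\rho$ be the set of parents of the elements of $Pe$. For each step, add an element $h_\rho$ with parents $U_\rho Pe$. Let $\psi$ be the implication whose antecedents are the Markov conditions for $D'$ and
\begin{align}
 e &\ci U_\rho \mid Ph_\rho && \text{for each step } \rho=(P,e), \tag{B1}\\
 h_\rho &\ci U_\rho && \text{for each step of type (i) or (iii)}, \tag{B2}\\
 h_\rho &\ci uw \mid o_eo_f && \text{for each step of type (ii)}, \tag{B3}\\
 e &\ci u \mid o_eo_v && \text{for each link } e=(u,s,v), \tag{B4}
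\end{align}
and whose consequent is $d \ci r_0$. It is computable from the instance.

\begin{proposition}\label{prop:cg}
If $a=b$ in $G$, then $\psi$ holds in $\cg^\osa$.
\end{proposition}

\begin{proof}
Let $\cL \in \cg^\osa$ satisfy the antecedents. Extend it to a blow-up of $D'$ containing the spider of Lemma~\ref{lem:spider}. All copies of (B1)--(B4) hold, since each lies in a sheet. Let $T$ consist of the observations $o_e$ for the links $e$ of the spider and $o_v$ for the endpoints $v$ of its legs. Call an element $i$ \emph{silent} if $i \ci r \mid T$. For every step $\rho=(P,e)$ in the blow-up, separation with $X = ePh_\rho$ gives
\begin{equation}\label{eq:local}
 ePh_\rho \ci rT \mid U_\rho.
\end{equation}

\emph{Claim 1: if $h_\rho$ and all elements of $P$ are silent, then so is $e$.}
Put $Y = Ph_\rho$. Composition gives $Y \ci r \mid T$. By \eqref{eq:local} we have $e \ci rT \mid U_\rho Y$. Contraction with (B1) gives $e \ci rT \mid Y$, hence $e \ci r \mid TY$. Another contraction gives $eY \ci r \mid T$.

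\emph{Claim 2: $h_\rho$ is silent for steps of type (i) and (iii).}
By \eqref{eq:local}, (B2) and contraction, $h_\rho \ci rT$.

\emph{Claim 3: all links of the spider are silent.}
Let $e=(u,s,v)$ be the last link of a leg. The only children of $v$ in $T$ are $o_e$ and $o_v$. Separation with $X=ev$ gives $e \ci rT \mid uo_eo_v$. Contraction with (B4) gives $e \ci rT \mid o_eo_v$, so $e$ is silent.

If instead $e$ is followed on its leg by $f=(v,t,w)$, put $\rho=(\{f\},e)$. The only children of $v$ in $T$ are $o_e$ and $o_f$. Separation with $X = efh_\rho v$ gives $h_\rho \ci rT \mid uwo_eo_f$. Contraction with (B3) shows that $h_\rho$ is silent. By Claim~1, $e$ is silent if $f$ is. The claim follows by induction from the end of each leg.

The three claims show that every derivable link is silent. Take a sheet through the points $r,v$ of Lemma~\ref{lem:spider}. Its step of type~(iii) shows that its copy of $d$ is silent, so $d \ci r \mid T$. Separation gives $d \ci T \mid r$, and intersection yields $d \ci r$.
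\end{proof}

\begin{proposition}\label{prop:gauss}
If $a \ne b$ in $G$, then $\psi$ fails in $(\fg \wedge \sg_*)^\osa$.
\end{proposition}

\begin{proof}
Consider the free right $\mathbb R[G]$-module with one basis vector $\nu_i$ for each element $i$ of $D'$. Give it the Hermitian form with $\langle x\alpha,y\beta\rangle = \alpha^*\langle x,y\rangle\beta$ in which the basis is orthogonal, $\langle \nu_i,\nu_i\rangle = 2$ if $i$ is a color $c$ or an observation $o_c$, and $\langle \nu_i,\nu_i\rangle = 1$ otherwise. Put $\xi_c = \nu_c$ for colors, and define
\[
 y_{(u,s,v)} = 2\xi_v - \xi_u s, \qquad y_d = \xi_{r_0}(b-a).
\]

For each step $\rho=(P,e)$ we choose coefficients $\lambda_p \in \mathbb R[G]$, $p \in P$, and put $z_\rho = y_e - \sum_p y_p\lambda_p$. In a square,
\[
 y_{(u,s,v)}\,t + 2y_{(v,t,w)} = 4\xi_w - \xi_u st = y_{(u,s',v')}\,t' + 2y_{(v',t',w)},
\]
and also $y_d = y_{e_a} - y_{e_b}$. So in types (i) and (iii) we can choose the coefficients such that $z_\rho=0$. In type~(ii) take $\lambda_f = \frac12 t^{-1}$, which gives
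\[
 z_\rho = \tfrac52\xi_v - \xi_u s - \xi_w t^{-1}.
\]
The remaining vectors are
\begin{align*}
 \xi_e &= y_e + \nu_e && \text{if $e$ is a link or } e=d,\\
 \xi_{o_c} &= \xi_c + \nu_{o_c} && \text{if $c$ is a color},\\
 \xi_{o_e} &= \xi_v - \xi_u s + \nu_{o_e} && \text{if } e = (u,s,v),\\
 \xi_{h_\rho} &= \tfrac12(\xi_e + y_e + \nu_{h_\rho}) - \textstyle\sum_p \xi_p\lambda_p && \text{if } \rho = (P,e).
\end{align*}
Each $\xi_i$ is a combination of the vectors of its parents plus a non-zero real multiple of $\nu_i$. The change of basis is thus triangular and invertible, so the Gram matrix $\Sigma = (\langle \xi_i,\xi_j\rangle)$ is positive definite over $R$.

To verify $i \ci J \mid K$ in $[\![\Sigma]\!]$, it suffices to subtract from $\xi_i$ a combination of $\xi_K$ such that the result is orthogonal to $\xi_J$ and $\xi_K$. Indeed, then $\sigma_{ij|K}=0$ for all $j \in J$, and composition applies. This proves the Markov conditions at once. Next, observe that
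\[
 \xi_{h_\rho} = z_\rho + \tfrac12(\nu_e+\nu_{h_\rho}) - \textstyle\sum_p \nu_p\lambda_p,
\]
which gives (B2). For (B1), the vector
\[
 \xi_e - \textstyle\sum_p \xi_p\lambda_p - \xi_{h_\rho} = \tfrac12(\nu_e - \nu_{h_\rho})
\]
is orthogonal to all $\xi_c$, to all $\xi_p$ and to $\xi_{h_\rho}$. For (B3), we have
\[
 \xi_{h_\rho} - \xi_{o_e} + \xi_{o_f}t^{-1} = \tfrac12\xi_v - \nu_{o_e} + \nu_{o_f}t^{-1} + \tfrac12(\nu_e+\nu_{h_\rho}) - \nu_f\lambda_f.
\]
This is orthogonal to $\xi_u$ and $\xi_w$. Its products with $\xi_{o_e}$ and $\xi_{o_f}$ are $1-1=0$ and $-t+(t^{-1})^*=0$. For (B4), the vector
\[
 \xi_e - \xi_{o_e} - \tfrac12\xi_{o_v} = \tfrac12\xi_v + \nu_e - \nu_{o_e} - \tfrac12\nu_{o_v}
\]
is orthogonal to $\xi_u$, $\xi_{o_e}$ and $\xi_{o_v}$. Thus all antecedents hold, but $\langle \xi_{r_0},\xi_d\rangle = 2(b-a) \ne 0$. Lemma~\ref{lem:models} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
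By Propositions~\ref{prop:cg} and~\ref{prop:gauss}, $\psi$ holds in $\fq$ if and only if $a=b$ in $G$. An algorithm for $\fq$ would therefore solve the word problem of~$G$.
\end{proof}

We do not know whether the structures in Lemma~\ref{lem:models} which refute $\psi$ can be oriented. This leaves open the other starting property used in \cite{Boege}.

\begin{question}
Is the limit $\mathfrak o^\osa$ decidable, where $\mathfrak o$ is the property of being an orientable gaussoid?
\end{question}

\section{Forbidden minors}

An undecidable limit does not prevent each single round from having a finite description. We show that for semigraphoids this already fails in the first round.

The \emph{minors} of a structure arise by repeatedly marginalizing and conditioning. Marginalizing $k$ retains the statements which do not mention $k$. Conditioning on $k$ retains the statements with $k$ in the conditioning set and erases $k$ from them. A \emph{forbidden minor} of a minor-closed property is a structure which lacks the property while all of its proper minors have it. As in \cite{Minors,Boege}, we call a property finitely axiomatizable if it has finitely many forbidden minors up to relabeling.

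\begin{theorem}\label{thm:minors}
Every minor-closed property $\fq$ with $\fl \le \fq \le \sg^\sa$ has a forbidden minor on $n+2$ elements for every $n \ge 3$.
\end{theorem}

Selfadhesion preserves minor-closedness below $\sg$ \cite{Boege}, so this applies to $\sg^{k\cdot\sa}$ and $\sg_*^{k\cdot\sa}$ for all $k \ge 1$. In particular, selfadhesion does not preserve finite axiomatizability; compare also Open problem~6 of \cite{BBS}. The idea of using a long chain of statements which breaks in every minor is due to Studený \cite{NoFinite}.

\begin{proof}
On $N = xy[n]$, let $\cL_n$ consist of the elementary statements in
\[
 x \ci 1, \qquad x \ci 1n \mid y, \qquad y \ci i+1 \mid i \quad (1 \le i < n),
\]
and let $\cL_n^+$ be $\cL_n$ together with $x \ci n$.

Suppose $\cL \in \sg^\sa(N)$ contains $\cL_n$. Take a witness at $L = y1n$ and let $x'$ be the copy of $x$. Contraction of $x' \ci 1n \mid y$ with $x' \ci [n] \mid y1n$ gives $x' \ci [n] \mid y$. In particular $x' \ci i+1 \mid yi$, and contraction with $y \ci i+1 \mid i$ gives $x' \ci i+1 \mid i$. Starting from $x' \ci 1$, we obtain $x' \ci i$ for all $i \in [n]$ by induction. Hence $\cL$ contains $x \ci n$, and so $\cL_n \notin \fq(N)$.

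It remains to show that the proper minors of $\cL_n$ are linear. Linear structures are closed under minors and, by taking direct sums, under intersection. We use two families, in which all variables outside a set $F$ are constant.
\begin{itemize}
\item In $\mathcal E(F)$, the variables in $F$ all equal one uniform bit. A statement $i \ci j \mid K$ fails exactly if $ij \subseteq F$ and $K \cap F = \emptyset$.
\item In $\mathcal P(F)$, the variables in $F$ are uniform bits subject to having sum zero. A statement $i \ci j \mid K$ fails exactly if $ij \subseteq F \subseteq ijK$.
\end{itemize}

We first show that $\cL_n^+$ is linear. For each $i \ci j \mid K$ outside $\cL_n^+$, we give a linear structure which omits it and contains $\cL_n$. Since $\fl \le \sg^\sa$, that structure also contains $\cL_n^+$.
\begin{itemize}
\item If no statement in $\cL_n$ concerns the pair $ij$, take $\mathcal E(ij)$.
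\item Let $i=y$ and $2 \le j \le n$. If $K \cap [j-1] = \emptyset$, take $\mathcal E(y[j])$. If $K$ contains some $k \in [j-2]$, take $\mathcal P(yjk)$. Otherwise $K$ properly contains $\{j-1\}$, and we take $\mathcal P(yjK)$.
\item Let $i=x$ and $j \in \{1,n\}$. If $K$ contains some $k$ with $1<k<n$, take $\mathcal P(xjk)$. Otherwise the statement is $x \ci 1 \mid n$ or $x \ci n \mid 1$. For independent uniform bits $\alpha,\beta$, take $\xi_x=\xi_y=\alpha$, $\xi_1=\alpha+\beta$, $\xi_n=\beta$, and all other variables constant.
\end{itemize}
Whenever $\mathcal P(F)$ is used, $F$ lies in no set $\{y,k,k+1\}$, and either $x \notin F$ or $F \not\subseteq xy1n$. So it contains $\cL_n$, as do the other structures by inspection.

Conditioning on any element, or marginalizing $x$ or $n$, gives the same result for $\cL_n$ as for $\cL_n^+$. Marginalizing $y$ gives the same result for $\cL_n$ as for $\cL_n^+ \cap \mathcal E(xn)$. Marginalizing $i \in [n-1]$ gives the same result for $\cL_n$ as for $\cL_n^+ \cap \mathcal E(\{x,y,i+1,\dots,n\})$. Hence every proper minor of $\cL_n$ is linear and belongs to $\fq$.
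\end{proof}

\end{document}
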